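\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TVDF}{\mathrm{TVDF}}
\newcommand{\TVPWY}{\mathrm{TVPWY}}
\newcommand{\cv}{\mathrm{cv}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Limit Theory for Testing Explosiveness Using High-Frequency Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boswijk, Yu and Zu (2024) test for explosive asset prices by cumulating truncated returns divided by their realized volatility and applying a recursive Dickey-Fuller test. Their main theorem states that the null limit is pivotal under stochastic volatility and jumps. We give a short proof. Given the absolute high-frequency returns, a devolatized return without jumps is a weighted sum of independent signs whose variance is exactly one. Volatility estimation error therefore leaves no remainder, and one elementary lemma on the jumps that escape truncation completes the argument. We also give a short proof of the date-stamping theorem, with the exact rate of divergence. Two of the original assumptions must be read as the original proofs use them. We show by example that the main theorem is false otherwise.
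\end{abstract}

\noindent Keywords: Explosiveness; Self-normalization; Sign symmetry; Truncated realized variance.

\section{Introduction}

The supremum Dickey-Fuller test of \citet{PWY}, known as the PWY test, is a standard tool for detecting asset price bubbles. Its size can be badly distorted when volatility changes over time \citep{HLST}. \citet{BYZ}, hereafter BYZ, propose a remedy based on high-frequency data. They discard large high-frequency returns, divide each resulting low-frequency return by the truncated realized volatility of \citet{Mancini}, and cumulate. Their main result (Theorem 2, which rests on the invariance principle in their Theorem 1) is that the PWY statistic of this pseudo-sample has the same null limit as in a homoskedastic random walk.

BYZ prove this by comparing the pseudo-sample with an infeasible one built from the true volatility. That route requires a mean-square rate for the volatility estimator in every period, a Gaussian tail bound on mistaken truncations, and a lower bound on the estimator that is uniform over periods. Four remainder terms in the partial sums must then be bounded. We know of no other proof.

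Our proof makes no such comparison and has three steps. First, we condition on the jumps and on the absolute values of the Brownian increments. The signs of these increments remain independent, and in jump-free intervals they affect neither the truncation nor the volatility estimator. The jump-free part of the pseudo-sample is thus an exact martingale. Second, we bound the single remainder, which comes from jumps that escape truncation. This takes only elementary moment inequalities, with no tail bounds and no uniform control of the estimator. Third, we apply the martingale invariance principle and the continuous mapping theorem. The whole argument consists of Lemma \ref{lem1} and the first two proofs in Appendix B. For completeness we also prove the two date-stamping theorems of BYZ, and we keep their numbering of all four theorems.

The rate conditions and the fourth-moment condition are those of BYZ. However, BYZ use positivity of the volatility, and continuity of the jump size distribution at zero, in a stronger sense than their assumptions state. With the printed wording the main theorem is false (Proposition \ref{prop1}). We assume what their proofs use, or less, and give the details in Remark \ref{remass}.

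The argument draws on three lines of earlier work. The first is self-normalization: conditioning a ratio on the absolute values of symmetric summands is the device of \citet{Efron}. The second concerns returns standardized by realized volatility, whose finite-sample distribution is discussed by \citet{PV} and \citet{ABD}. The third is volatility-robust testing for unit roots and bubbles; see, for example, \citet{Beare} and \citet{SW}. Closest in spirit is the sign-based test of \citet{HLZ}, since with one return per period and no truncation the pseudo-sample is their series of cumulated signs. Our contribution is to apply Efron's device to the BYZ construction and to bound the asymmetry that jumps introduce.

Section 2 sets out the model and the invariance principle. Section 3 treats the test, Section 4 treats date-stamping, and Section 5 concludes. Lemmas, proofs and counterexamples are in Appendices A, B and C.

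We write $\Rightarrow$ for weak convergence, $B$ for a standard Brownian motion, and $a\wedge b$ for $\min(a,b)$. The notation $X_n\asymp_p a_n$ means that for each $\delta>0$ there is a $K$ such that $P(a_n/K\leqslant X_n\leqslant Ka_n)\geqslant1-\delta$ for large $n$. Such a relation holds uniformly in an index if the inequalities hold simultaneously for all values of the index with that probability. For nonrandom sequences we write $\asymp$.

\section{The Model and the Pseudo-sample}

The log price is
\begin{equation}\label{model}
z_t=y_t+J_t,\qquad \dd y_t=\kappa_ty_t\,\dd t+\sigma_t\,\dd W_t,\qquad J_t=\sum_{l=1}^{N_t}\xi_l .
\end{equation}
Here $y_0$ is fixed, $W$ is a Brownian motion, $N$ is a Poisson process with intensity $\lambda$, and the $\xi_l$ are i.i.d.\ copies of a variable $\xi$. The components $\sigma$, $W$, $N$ and $\{\xi_l\}$ are independent. In this section $\kappa_t\equiv0$.

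Let $t_i=iH$. \emph{Period} $i$ is the interval $(t_{i-1},t_i]$, for $i=1,\ldots,n$. Each period is divided into $M$ \emph{cells} of length $h=H/M$. For cell $j$ of period $i$, let $r_{ij}$, $c_{ij}$ and $\nu_{ij}$ be the increments of $z$, $\int\sigma\,\dd W$ and $N$, respectively. Put $\nu_i=\sum_j\nu_{ij}$ and $\omega_i^2=\int_{t_{i-1}}^{t_i}\sigma_u^2\,\dd u$. For a truncation level $\phi_h$, let $\psi(u)=u\one\{|u|<\phi_h\}$. The pseudo-sample of BYZ is given by $x_0=0$ and
\begin{equation}\label{pseudo}
\Delta x_i=x_i-x_{i-1}=\frac{1}{\hat\omega_i}\sum_{j=1}^M\psi(r_{ij}),\qquad \hat\omega_i^2=\sum_{j=1}^M\psi(r_{ij})^2 .
\end{equation}
We use the convention $0/0=0$ throughout.

\subsection{The Brownian Case and Self-normalization}

Given $\sigma$, the $c_{ij}$ are independent centered normal variables. Their signs $\eta_{ij}$ are therefore i.i.d.\ uniform on $\{-1,1\}$, and independent of $(\sigma,N,\{\xi_l\},\{|c_{ij}|\})$. For constants $a_j$ with $\sum_ja_j^2=v$, expanding the powers of $e=\sum_ja_j\eta_{ij}$ gives
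\begin{equation}\label{rad}
Ee=0,\qquad Ee^2=v,\qquad Ee^4=3v^2-2\sum_ja_j^4\leqslant3v^2 .
\end{equation}
Without jumps and truncation, $\Delta x_i$ is conditionally such a sum, with $a_j=|c_{ij}|/\hat\omega_i$ and $v=1$. It has mean zero and variance one whether or not $\hat\omega_i$ is close to $\omega_i$.

\subsection{The Effect of Jumps and Truncation}

Truncation preserves this structure because $\psi$ is odd. To isolate the jumps, call a cell \emph{clean} if $\nu_{ij}=0$, and write $\Delta x_i=e_i+b_i$, where
\begin{equation}\label{split}
e_i=\sum_{j:\,\nu_{ij}=0}\frac{\psi(|c_{ij}|)}{\hat\omega_i}\,\eta_{ij},\qquad
b_i=\sum_{j:\,\nu_{ij}>0}\frac{\psi(r_{ij})}{\hat\omega_i}.
\end{equation}
The squared weights in $e_i$ add up to
\[
v_i=\tilde\omega_i^2/\hat\omega_i^2\leqslant1,\qquad\text{where}\quad \tilde\omega_i^2=\sum_{j:\,\nu_{ij}=0}\psi(c_{ij})^2 .
\]
It remains to show that the $b_i$ are negligible and that the $v_i$ are close to one on average. We do so under the following assumptions.

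\begin{description}
\item[A1] $\sigma$ is continuous and strictly positive, $\sup_tE\sigma_t^4<\infty$, and $n^{-1}\sum_{i=1}^n\omega_i^{-2}=O_p(1)$.
\item[A2] $n\to\infty$ and $nh\to0$, with $H$ fixed.
\item[A3] $\phi_h=O(h^{1/2-\varepsilon})$ for some $\varepsilon\in(0,1/4]$, and $\phi_h/h^{1/2}\to\infty$.
\item[A4] $P(|\xi|\leqslant u)=O(u)$ as $u\downarrow0$.
\end{description}

\begin{theorem}\label{thm1}
If A1--A4 hold and $\kappa_t\equiv0$, then, as processes in $\tau\in[0,1]$,
\[
\Bigg(\frac{x_{\lfloor n\tau\rfloor}}{\sqrt n},\ \frac1n\sum_{i=1}^{\lfloor n\tau\rfloor}(\Delta x_i)^2\Bigg)\Rightarrow(B_\tau,\tau).
\]
\end{theorem}

The first coordinate is Theorem 1 of BYZ. The second is needed for the test statistic and is left implicit there.

\begin{remark}\label{remass}
Our assumptions relate to those of BYZ as follows.
\begin{itemize}
\item[(i)] BYZ assume strict positivity of $\sigma$, and in their Lemma 3 take it to imply $\max_{i\leqslant n}\omega_i^{-1}=O_p(1)$. The last clause of A1 is weaker than this. By Jensen's inequality it also holds whenever $\sup_tE\sigma_t^{-2}<\infty$. It thus covers stationary log-normal volatility and the stationary Heston model under the strict Feller condition.
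\item[(ii)] BYZ assume that the distribution function $F_\xi$ is continuous at zero. In the proofs of their Lemma 2 and Theorem 1 they use this as $F_\xi(\phi_h)-F_\xi(-\phi_h)=O(\phi_h)$, which is A4.
\item[(iii)] BYZ state the second half of A3 directly after their assumptions. They use the independence of the jumps from $(\sigma,W)$ implicitly, when they condition on the number of jumps and when they compute the probability that a jump escapes truncation. Remark \ref{remdep} relaxes it.
\end{itemize}
\end{remark}

No proof can work from the printed wording in (i) or (ii).

\begin{proposition}\label{prop1}
Theorem \ref{thm1} and Theorem \ref{thm2} below become false if A4 is replaced by continuity of $F_\xi$ at zero. They also become false if the last clause of A1 is deleted.
\end{proposition}

\section{Testing Explosiveness}

Let $\kappa_t=\kappa\one\{t>t_{i_1}\}$, where $i_1=\lfloor\tau_1n\rfloor$. The hypotheses are $\mathcal H_0:\kappa=0$ and $\mathcal H_1:\kappa>0$. For $k\geqslant2$, put
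\[
\bar x_k=\frac1{k-1}\sum_{s=1}^{k-1}x_s,\qquad
R_k=\sum_{s=2}^k\Delta x_s\,(x_{s-1}-\bar x_k),\qquad
Q_k=\sum_{s=1}^{k-1}(x_s-\bar x_k)^2 .
\]
Demeaning $\Delta x_s$ would not change $R_k$. Hence, for a fixed $\tau_0\in(0,1)$, the statistics of BYZ are
\[
\TVDF_\tau=R_{\lfloor n\tau\rfloor}\big/Q_{\lfloor n\tau\rfloor}^{1/2},\qquad
\TVPWY=\sup_{\tau\in[\tau_0,1]}\TVDF_\tau .
\]

\begin{theorem}\label{thm2}
Under A1--A4 and $\mathcal H_0$,
\[
\TVPWY\Rightarrow\sup_{\tau\in[\tau_0,1]}\frac{\int_0^\tau\widetilde B_r\,\dd B_r}{\big(\int_0^\tau\widetilde B_r^2\,\dd r\big)^{1/2}},
\qquad\text{where}\quad\widetilde B_r=B_r-\frac1\tau\int_0^\tau B_u\,\dd u .
\]
\end{theorem}

\begin{remark}
Without jumps and truncation, which is the setting of the RVPWY test of BYZ, we have $b_i=0$ and $v_i=1$ exactly. Lemma \ref{lem1} is then not needed. Theorems \ref{thm1} and \ref{thm2} hold in that case for any $M\geqslant1$, fixed or growing, and for any positive continuous $\sigma$ independent of $W$.
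\end{remark}

\section{Real-time Monitoring}

Given critical values $\cv_n$, BYZ date the start of the explosive regime by
\[
\hat\tau_e=\inf\{\tau\in[\tau_0,1]:\TVDF_\tau>\cv_n\},\qquad\inf\emptyset=\infty .
\]

\begin{theorem}\label{thm3}
Under A1--A4 and $\mathcal H_0$, if $\cv_n\to\infty$, then $P(\hat\tau_e\leqslant1)\to0$.
\end{theorem}

For the alternative, fix $\tau_1\in[\tau_0,1)$ and add the following assumptions.

\begin{description}
\item[A5] $\kappa=\gamma n^{-\alpha}$, where $\gamma>0$ and $0\leqslant\alpha<1$.
\item[A6] $nh\log^2n\to0$.
\item[A7] $\sigma_t\leqslant\bar\sigma$ for a constant $\bar\sigma$. Moreover, $\max_{i\leqslant n}\omega_i^{-1}=O_p(1)$ and $\phi_h\asymp h^{1/2-\varepsilon}$.
\end{description}

The second sentence of A7 records the form in which BYZ use their A1 and A3, in their Lemma 3 and in the tail bound of their Lemma 2.

\begin{theorem}\label{thm4}
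Let A1--A7 hold, and put $\tau_1^*=\tau_1+(nH)^{-1}\lfloor\kappa^{-1}\log(\kappa^{-1}\log n)\rfloor$. Then $\sup_{\tau\in[\tau_0,\tau_1]}|\TVDF_\tau|=O_p(1)$, and
\begin{equation}\label{rate}
\TVDF_{\tau_1^*}\asymp_p\big(n^{(1+\alpha)/2}\log n\big)\wedge\big(n^{2\alpha}\log^2n\big).
\end{equation}
If $\cv_n\to\infty$ and $\cv_n/\log^2n\to0$, then $\hat\tau_e\xrightarrow{p}\tau_1$.
\end{theorem}

\begin{remark}
For $\alpha<1/2$, (\ref{rate}) is the rate in BYZ. They treat $\alpha\geqslant1/2$ separately and report $n^{1-\alpha/2}$. This is a valid lower bound, but the exact rate is larger by the factor $n^{\alpha-1/2}\log n$. That factor is the first term of a geometric series, and it is dropped in the proof of their Lemma 7.
\end{remark}

\section{Conclusion}

The null limit of the BYZ test follows from sign symmetry and self-normalization. The high-frequency asymptotics serve only to make the jumps and the truncation harmless. Like the original proof, ours relies on the independence of $\sigma$ and $W$, so it does not cover leverage effects.

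\section*{Appendix A: Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $\phi$ for $\phi_h$, and $C$ for constants that do not depend on $n$, $i$ or $j$. We use Markov's inequality in its conditional form: a nonnegative variable whose conditional mean is $O_p(a_n)$ is itself $O_p(a_n)$.

\begin{lemma}\label{lem1}
Under the assumptions of Theorem \ref{thm1},
\[
\sum_{i=1}^n(1-v_i)=o_p(n),\qquad\sum_{i=1}^n|b_i|=o_p(n^{1/2}).
\]
\end{lemma}

\begin{proof}
Given $\sigma$, the $c_{ij}$ are independent and normal, and $\sum_jc_{ij}^2$ has mean $\omega_i^2$. Hence
\begin{equation}\label{mom}
Ec_{ij}^4\leqslant3h^2\sup_tE\sigma_t^4,\qquad
E\Big(\omega_i^2-\sum_jc_{ij}^2\Big)^2\leqslant\sum_jEc_{ij}^4\leqslant Ch .
\end{equation}
Let $\rho_i=1\wedge(\phi/\tilde\omega_i)$, with $\rho_i=1$ if $\tilde\omega_i=0$. This is a function of $(\sigma,W,N)$, and it bounds every weight $|\psi(r_{ij})|/\hat\omega_i$ in period $i$. Since $\rho_i\leqslant1$ and $\rho_i\tilde\omega_i\leqslant\phi$,
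\[
\omega_i^2\rho_i^2\leqslant\phi^2+|\omega_i^2-\tilde\omega_i^2|
\leqslant\phi^2+\Big|\omega_i^2-\sum_jc_{ij}^2\Big|+\sum_j\Big(\frac{c_{ij}^4}{\phi^2}+\nu_{ij}c_{ij}^2\Big).
\]
By (\ref{mom}), the right side has mean at most $C(\phi^2+h^{1/2}+h/\phi^2+h)$. This is at most $Ch/\phi^2$, because $\phi^2\leqslant Ch^{1/2}$ by A3. Also, $\sum_i(1+\nu_i)^2\omega_i^{-2}=O_p(n)$, by conditioning on $\sigma$ and using A1. The Cauchy-Schwarz inequality now gives
\begin{equation}\label{key}
\sum_i(1+\nu_i)\rho_i\leqslant\Big(\sum_i\frac{(1+\nu_i)^2}{\omega_i^2}\Big)^{1/2}\Big(\sum_i\omega_i^2\rho_i^2\Big)^{1/2}=O_p(nh^{1/2}/\phi).
\end{equation}

If $\hat\omega_i>0$, then $1-v_i$ is the sum of the squared weights of the jump cells, so $1-v_i\leqslant\nu_i\rho_i$. If $\hat\omega_i=0$, then $1-v_i=1=\rho_i$. The first claim thus follows from (\ref{key}) and $h^{1/2}/\phi\to0$.

For the second claim, the probability that some cell contains two or more jumps is at most $nM(\lambda h)^2=O(nh)\to0$. Outside this event, which is determined by $N$, the return in a jump cell is $c_{ij}$ plus a single jump. It survives truncation only if the jump is smaller than $\phi+|c_{ij}|$ in absolute value. By A4, this has probability at most $C(\phi+|c_{ij}|)$ given $(\sigma,W,N)$. A surviving cell has weight at most $\rho_i\leqslant1$, so outside the same event
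\[
E\Big(\sum_i|b_i|\ \Big|\ \sigma,W,N\Big)\leqslant C\phi\sum_i\nu_i\rho_i+C\sum_{i,j}\nu_{ij}|c_{ij}|=O_p(nh^{1/2}).
\]
The last step uses (\ref{key}) and $E(\nu_{ij}|c_{ij}|)\leqslant Ch^{3/2}$. Finally, $nh^{1/2}=o(n^{1/2})$ by A2.
\end{proof}

The next lemma is not used for Theorems \ref{thm1}--\ref{thm3}. Let $d_{ij}$ be the increment of $\int\kappa_uy_u\,\dd u$ over cell $(i,j)$.

\begin{lemma}\label{lem2}
Let A1--A4 and A7 hold. Suppose that $k=k_n\leqslant n$ and $\max_{i\leqslant k,\,j}|d_{ij}|=o_p(h^{1/2})$. Then, uniformly in $i\leqslant k$,
\[
\sum_j\psi(r_{ij})=\sum_j(c_{ij}+d_{ij})+o_p(1),\qquad\hat\omega_i\asymp_p1 .
\]
\end{lemma}

\begin{proof}
Since $nM=O(h^{-2})$, we have $P(\max_{i,j}|c_{ij}|\geqslant\phi/2)\leqslant2nM\exp\{-\phi^2/(8\bar\sigma^2h)\}\to0$. So, with probability tending to one, $|c_{ij}+d_{ij}|<\phi$ in all cells with $i\leqslant k$. In that case $\theta_{ij}=\psi(r_{ij})-c_{ij}-d_{ij}$ satisfies $|\theta_{ij}|\leqslant2\phi\nu_{ij}$. Now $\max_i\nu_i=O_p(\log n)$, because $Ee^{\nu_i}$ is a finite constant, and $\phi=O(n^{-1/4})$. Hence $\max_{i\leqslant k}\sum_j|\theta_{ij}|=o_p(1)$, which gives the first claim.

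By the triangle inequality in $\mathbb R^M$, uniformly in $i\leqslant k$,
\[
\Big|\hat\omega_i-\Big(\sum_jc_{ij}^2\Big)^{1/2}\Big|\leqslant M^{1/2}\max_j|d_{ij}|+\sum_j|\theta_{ij}|=o_p(1).
\]
By (\ref{mom}), $E\max_i(\omega_i^2-\sum_jc_{ij}^2)^2\leqslant Cnh\to0$. So $\hat\omega_i=\omega_i+o_p(1)$ uniformly, and A7 gives the second claim.
\end{proof}

\begin{remark}\label{remdep}
Under A7, the volatility may depend on the jumps in any way, provided that $W$ is independent of $(\sigma,N,\{\xi_l\})$. Only Lemma \ref{lem1} uses more than this, and under A7 it can be proved as follows. By Lemma \ref{lem2} with $d_{ij}=0$, all weights are uniformly $O_p(\phi)$. With probability tending to one, each surviving jump cell contains a single jump, of absolute size below $2\phi$. There are $O_p(n\phi)$ such jumps by A4. Both sums in Lemma \ref{lem1} are therefore $O_p(n\phi^2)=o_p(n^{1/2})$.
\end{remark}

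\section*{Appendix B: Proof of Theorems}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

We use the martingale invariance principle \citep[Theorem 18.2]{Bill} with Lyapunov's condition in place of Lindeberg's. Let $\{\zeta_{ni},\mathcal F_{ni}\}_{i\leqslant n}$ be a martingale difference array. If $\sum_{i\leqslant n\tau}E(\zeta_{ni}^2\mid\mathcal F_{n,i-1})\xrightarrow{p}\tau$ for each $\tau\in[0,1]$, and $\sum_{i\leqslant n}E\zeta_{ni}^4\to0$, then $\sum_{i\leqslant n\tau}\zeta_{ni}\Rightarrow B_\tau$ in $D[0,1]$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\mathcal G$ be generated by $\sigma$, $N$, $\{\xi_l\}$, all $|c_{ij}|$, and the signs $\eta_{ij}$ of the jump cells. The weights in (\ref{split}) are $\mathcal G$-measurable. Since $N$ determines which cells are clean, the signs of the clean cells are still i.i.d.\ uniform given $\mathcal G$. So the $e_i$ are independent given $\mathcal G$, and (\ref{rad}) yields
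\[
E(e_i\mid\mathcal G)=0,\qquad E(e_i^2\mid\mathcal G)=v_i,\qquad E(e_i^4\mid\mathcal G)\leqslant3 .
\]
By Lemma \ref{lem1}, $n^{-1}\sum_{i\leqslant n\tau}v_i\xrightarrow{p}\tau$ uniformly in $\tau$. Apply the invariance principle with $\zeta_{ni}=n^{-1/2}e_i$ and with $\mathcal F_{ni}$ generated by $\mathcal G$ and $e_1,\ldots,e_i$. It gives $n^{-1/2}\sum_{i\leqslant n\tau}e_i\Rightarrow B_\tau$. The martingale $\sum_{i\leqslant k}(e_i^2-v_i)$ has variance at most $3n$, so Doob's inequality gives $n^{-1}\sum_{i\leqslant n\tau}e_i^2\xrightarrow{p}\tau$ uniformly. In particular, $\max_i|e_i|=O_p(n^{1/2})$.

Both limits carry over to $\Delta x_i=e_i+b_i$, because $\sum_i|b_i|=o_p(n^{1/2})$ by Lemma \ref{lem1}, and hence
\[
\sum_i\big|(\Delta x_i)^2-e_i^2\big|\leqslant\Big(2\max_i|e_i|+\sum_i|b_i|\Big)\sum_i|b_i|=o_p(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
As in \citet{Phillips}, sum the identity $2x_{s-1}\Delta x_s=x_s^2-x_{s-1}^2-(\Delta x_s)^2$ to obtain
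\begin{equation}\label{parts}
R_k=\frac12\Big(x_k^2-\sum_{s=1}^k(\Delta x_s)^2\Big)-(x_k-x_1)\bar x_k .
\end{equation}
The sums $n^{-3/2}\sum_{s<k}x_s$ and $n^{-2}\sum_{s<k}x_s^2$ are the integrals over $r\in[0,k/n]$ of $n^{-1/2}x_{\lfloor nr\rfloor}$ and of its square. Theorem \ref{thm1} and the continuous mapping theorem therefore give, jointly as processes on $[\tau_0,1]$,
\begin{equation}\label{joint}
\frac{R_{\lfloor n\tau\rfloor}}{n}\Rightarrow\frac{B_\tau^2-\tau}{2}-\frac{B_\tau}{\tau}\int_0^\tau B_r\,\dd r=\int_0^\tau\widetilde B_r\,\dd B_r,\qquad
\frac{Q_{\lfloor n\tau\rfloor}}{n^2}\Rightarrow\int_0^\tau\widetilde B_r^2\,\dd r .
\end{equation}
Both limits are continuous in $\tau$. The second is almost surely positive on $[\tau_0,1]$, since $B$ is not constant on $[0,\tau_0]$. A further application of the continuous mapping theorem, to the ratio and its supremum, proves the result.
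\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We have $P(\hat\tau_e\leqslant1)=P(\TVPWY>\cv_n)$, and $\TVPWY=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Up to period $i_1$ the data follow the null model, so (\ref{joint}) gives the first claim. Put
\[
k=\lfloor n\tau_1^*\rfloor,\qquad m=k-i_1,\qquad q=e^{-\kappa H},\qquad G=\kappa^{-1}\log n,\qquad A=n^{1/2}G .
\]
Since $\kappa$ is bounded, $1-q\asymp\kappa$ and $\kappa Hm=\log G+O(1)$. Thus $q^{-m}\asymp G\to\infty$ and $m=O(G)=o(n)$. In particular, $k\leqslant n$ for large $n$, and $\tau_1^*\to\tau_1$.

\smallskip\noindent\textbf{1) The drift.}
As in BYZ, the starting value $Y=y_{t_{i_1}}$ dominates the explosive regime. Given $\sigma$, it is normal with mean $y_0$ and variance $\sum_{i\leqslant i_1}\omega_i^2\asymp_pn$, so $|Y|\asymp_pn^{1/2}$. For $t\geqslant t_{i_1}$,
\[
y_t=e^{\kappa(t-t_{i_1})}\Big(Y+\int_{t_{i_1}}^te^{-\kappa(u-t_{i_1})}\sigma_u\,\dd W_u\Big).
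\]
By Doob's inequality, the integral is $O_p(\kappa^{-1/2})=o_p(n^{1/2})$ uniformly in $t$. With $S$ the sign of $Y$, it follows that $Sd_{ij}\asymp_ph\kappa Aq^{k-i}$, uniformly over the cells with $i_1<i\leqslant k$. By A6, $h\kappa A=hn^{1/2}\log n=o(h^{1/2})$, so Lemma \ref{lem2} applies.

\smallskip\noindent\textbf{2) Trend and noise.}
Let $g_i=\sum_jd_{ij}/\hat\omega_i$, which vanishes for $i\leqslant i_1$. Write $x_s=\Gamma_s+w_s$, where $\Gamma_s=\sum_{i\leqslant s}g_i$. Lemma \ref{lem2} and a geometric sum give, uniformly in $i_1<s\leqslant k$,
\begin{equation}\label{trend}
Sg_s\asymp_p\kappa Aq^{k-s},\qquad S\Gamma_s\asymp_pA(q^{k-s}-q^m).
\end{equation}
In particular,
\begin{equation}\label{window}
Sg_s\asymp_p\kappa A\quad\text{and}\quad S\Gamma_s\asymp_pA,\qquad\text{uniformly in }k-\lceil1/\kappa\rceil\leqslant s\leqslant k .
\end{equation}
For $i_1<i\leqslant k$, Lemma \ref{lem2} gives $\Delta w_i=(\sum_jc_{ij}+o_p(1))/\hat\omega_i$. Since $E|\sum_jc_{ij}|\leqslant C$, we get $\sum_{i_1<i\leqslant k}|\Delta w_i|=O_p(m)$. Theorem \ref{thm1} covers the periods $i\leqslant i_1$, and so
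\begin{equation}\label{noise}
\max_{s\leqslant k}|w_s|+\Big(\sum_{s\leqslant k}(\Delta w_s)^2\Big)^{1/2}=O_p(n^{1/2}+G)=o_p(A).
\end{equation}
By (\ref{trend}) and (\ref{noise}), $\bar x_k=O_p(A/(n\kappa))+o_p(A)=o_p(A)$.

\smallskip\noindent\textbf{3) The statistic.}
The $g_s$ share one sign, so $\sum_{s\leqslant k}g_s^2\leqslant\Gamma_k^2=O_p(A^2)$. Then (\ref{parts}) and (\ref{noise}) give
\[
R_k=\frac12\Big(\Gamma_k^2-\sum_{s\leqslant k}g_s^2\Big)+o_p(A^2)=\sum_{s\leqslant k}g_s\Gamma_{s-1}+o_p(A^2).
\]
The last sum is at most $\Gamma_k^2/2$ and has nonnegative terms. By (\ref{window}), its final $\lceil1/\kappa\rceil$ terms are uniformly $\asymp_p\kappa A^2$. Hence $R_k\asymp_pA^2$.

For the denominator, (\ref{trend}), (\ref{noise}) and $nG^2=A^2$ give
\[
Q_k\leqslant2\sum_{s<k}\Gamma_s^2+2n\max_{s\leqslant k}w_s^2=O_p(A^2/\kappa+n^2).
\]
In the other direction, the final $\lceil1/\kappa\rceil$ terms of $Q_k$ are uniformly $\asymp_pA^2$. Also $Q_k\geqslant Q_{i_1}$, since a sample mean minimizes the sum of squares, and $Q_{i_1}\asymp_pn^2$ by (\ref{joint}). Hence $Q_k\asymp_pA^2/\kappa+n^2$, and
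\[
\TVDF_{\tau_1^*}\asymp_p(\kappa^{1/2}A)\wedge(A^2/n),
\]
which is (\ref{rate}).

This rate is at least of order $\log^2n$, so $P(\TVDF_{\tau_1^*}>\cv_n)\to1$. Together with the first claim and $\cv_n\to\infty$, this gives $P(\tau_1\leqslant\hat\tau_e\leqslant\tau_1^*)\to1$.
\end{proof}

\section*{Appendix C: Counterexamples}

This appendix only justifies our reading of the assumptions. The proofs above do not depend on it.

\begin{proof}[Proof of Proposition \ref{prop1}]
Take $\kappa=0$, $H=\lambda=1$, $M=\lceil n^{5/4}\rceil$ and $\phi=h^{1/4}$. Consider two models:
\begin{itemize}
\item[(a)] $\sigma_t\equiv1$, and $F_\xi(u)=u^{1/2}$ on $[0,1]$;
\item[(b)] $\sigma_t=e^{-t}$, and $\xi$ is uniform on $[0,1]$.
\end{itemize}
Model (a) satisfies A1--A3 and has a continuous $F_\xi$. Model (b) satisfies A1--A4 except for the last clause of A1.

Let $L_i$ be the number of surviving jump cells in period $i$. Then $|b_i|\leqslant\nu_i$, and $b_i^2\leqslant L_i$ by the Cauchy-Schwarz inequality. Since jumps are positive,
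\[
EL_i\leqslant F_\xi(2\phi)+\sum_jP(|c_{ij}|\geqslant\phi)\to0
\]
uniformly in $i$. Also $P(\tilde\omega_i=0)\leqslant h+P(|c_{i1}|\geqslant\phi)\to0$ uniformly. As $v_i=1$ when $L_i=0$ and $\tilde\omega_i>0$, we have $\sum_i(1-v_i)=o_p(n)$. So $n^{-1/2}\sum_{i\leqslant n\tau}e_i\Rightarrow B_\tau$, as in the proof of Theorem \ref{thm1}. We claim that there are constants $\mu_n\to0$ such that
\begin{equation}\label{bias}
n^{1/2}\mu_n\to\infty,\qquad\max_{k\leqslant n}\Big|\sum_{i\leqslant k}(b_i-\mu_n)\Big|=o_p(n^{1/2}).\tag{C.1}
\end{equation}

In model (a), the $b_i$ are i.i.d.\ with $Eb_1^2\to0$. With $\mu_n=Eb_1$, Doob's inequality gives the second part of (\ref{bias}). Let $D$ be the event that $\max_j|c_{1j}|<\phi/2$, $|\sum_jc_{1j}^2-1|\leqslant1/4$ and $\nu_1\phi^2\leqslant1/4$. Gaussian tails and Chebyshev's inequality give $P(D^c)=O(h)$. On $D$ we have $1/2\leqslant\hat\omega_1\leqslant2$. Let $T\leqslant\nu_1$ be the sum of those cell increments of $J$ in period 1 that are below $\phi/2$. These cells survive on $D$, so
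\[
b_1\geqslant T/2-2\sum_j\nu_{1j}|c_{1j}|-2\nu_1\one_{D^c}.
\]
The last two terms have mean $O(h^{1/2})$. Counting only cells with one jump gives $ET\geqslant e^{-h}(\phi/2)^{3/2}/3\asymp h^{3/8}\asymp n^{-15/32}$. Hence $n^{1/2}\mu_n\to\infty$.

In model (b), let $b_i^0$ be the value of $b_i$ when all $c_{ij}$ are set to zero. The $b_i^0$ are i.i.d., with $0\leqslant b_i^0\leqslant\nu_i$ and $E(b_i^0)^2\leqslant\phi$. Moreover, $b_i^0=1$ if period $i$ has exactly one jump and that jump is below $\phi$. Thus $\mu_n=Eb_1^0\geqslant e^{-1}\phi\asymp n^{-5/16}$, and (\ref{bias}) holds for the $b_i^0$. With probability tending to one, no cell has two jumps, all jumps in the sample are at distance at least $n^{-2}$ from $0$ and $\phi$, and $\sum_{i>n^{1/4}}\sum_j|c_{ij}|\leqslant n^{-5}$. On this event, for $i>n^{1/4}$, the same jump cells survive in $b_i$ and $b_i^0$. If there are none, both vanish. Otherwise both denominators are at least $n^{-2}/2$, and the numerators and the denominators differ by at most $n^{-5}$. So $|b_i-b_i^0|\leqslant2n^{-3}(1+\nu_i)$. The earlier periods contribute $O_p(n^{1/4})$ to $\sum_i|b_i-b_i^0|$, and (\ref{bias}) follows.

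In both models, then, $x_k=k\mu_n+w_k$, where $n^{-1/2}w_{\lfloor n\tau\rfloor}\Rightarrow B_\tau$ and $\sum_i(\Delta w_i)^2=O_p(n)$. Thus $n^{-1/2}x_n\xrightarrow{p}\infty$, and Theorem \ref{thm1} fails. Applying (\ref{parts}) to $w$, we also find, uniformly in $\lfloor n\tau_0\rfloor\leqslant k\leqslant n$,
\[
R_k=\mu_n\sum_{s=2}^k\Big(s-1-\frac k2\Big)\Delta w_s+O_p(n),\qquad Q_k=\frac{\mu_n^2k^3}{12}\,(1+o_p(1)).
\]
Summation by parts gives
\[
\TVDF_\tau\Rightarrow Z_\tau=(12/\tau^3)^{1/2}\int_0^\tau(r-\tau/2)\,\dd B_r,
\]
and each $Z_\tau$ is standard normal. This is the effect of a drift described by \citet{West}. As $\tau_0\uparrow1$, the law of $\sup_{\tau\in[\tau_0,1]}Z_\tau$ tends to $N(0,1)$, while the limit in Theorem \ref{thm2} tends to the non-normal Dickey-Fuller $t$ law. So Theorem \ref{thm2} fails for all $\tau_0$ close to one. Moreover, for every $\tau_0$, the test with the 5\% critical value $1.468$ used by BYZ has limiting rejection probability at least $P(Z_1>1.468)>0.07$.
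\end{proof}

\begin{thebibliography}{}

\bibitem[Andersen et~al.(2007)]{ABD}
Andersen, T.~G., T.~Bollerslev, and D.~Dobrev (2007).
No-arbitrage semi-martingale restrictions for continuous-time volatility models subject to leverage effects, jumps and i.i.d.\ noise: Theory and testable distributional implications.
{\em Journal of Econometrics\/}~{\em 138\/}(1), 125--180.

\bibitem[Beare(2018)]{Beare}
Beare, B.~K. (2018).
Unit root testing with unstable volatility.
{\em Journal of Time Series Analysis\/}~{\em 39\/}(6), 816--835.

\bibitem[Billingsley(1999)]{Bill}
Billingsley, P. (1999).
{\em Convergence of Probability Measures\/} (2nd ed.).
New York: Wiley.

\bibitem[Boswijk et~al.(2024)]{BYZ}
Boswijk, H.~P., J.~Yu, and Y.~Zu (2024).
Testing for explosiveness in financial asset prices using high-frequency volatility.
arXiv:2405.02087. Numbering refers to the version that allows for jumps.

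\bibitem[Efron(1969)]{Efron}
Efron, B. (1969).
Student's $t$-test under symmetry conditions.
{\em Journal of the American Statistical Association\/}~{\em 64\/}(328), 1278--1302.

\bibitem[Harvey et~al.(2016)]{HLST}
Harvey, D.~I., S.~J. Leybourne, R.~Sollis, and A.~M.~R. Taylor (2016).
Tests for explosive financial bubbles in the presence of non-stationary volatility.
{\em Journal of Empirical Finance\/}~{\em 38}, 548--574.

\bibitem[Harvey et~al.(2020)]{HLZ}
Harvey, D.~I., S.~J. Leybourne, and Y.~Zu (2020).
Sign-based unit root tests for explosive financial bubbles in the presence of deterministically time-varying volatility.
{\em Econometric Theory\/}~{\em 36\/}(1), 122--169.

\bibitem[Mancini(2009)]{Mancini}
Mancini, C. (2009).
Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps.
{\em Scandinavian Journal of Statistics\/}~{\em 36\/}(2), 270--296.

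\bibitem[Peters and de~Vilder(2006)]{PV}
Peters, R.~T. and R.~G. de~Vilder (2006).
Testing the continuous semimartingale hypothesis for the S\&P 500.
{\em Journal of Business \& Economic Statistics\/}~{\em 24\/}(4), 444--454.

\bibitem[Phillips(1987)]{Phillips}
Phillips, P.~C.~B. (1987).
Time series regression with a unit root.
{\em Econometrica\/}~{\em 55\/}(2), 277--301.

\bibitem[Phillips et~al.(2011)]{PWY}
Phillips, P.~C.~B., Y.~Wu, and J.~Yu (2011).
Explosive behavior in the 1990s NASDAQ: When did exuberance escalate asset values?
{\em International Economic Review\/}~{\em 52\/}(1), 201--226.

\bibitem[Sarkar and Wells(2026)]{SW}
Sarkar, A. and M.~T. Wells (2026).
Is there an AI bubble? Robust date-stamping for periods of exuberance.
arXiv:2604.12062.

\bibitem[West(1988)]{West}
West, K.~D. (1988).
Asymptotic normality, when regressors have a unit root.
{\em Econometrica\/}~{\em 56\/}(6), 1397--1417.

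\end{thebibliography}

\end{document}
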